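# The Worst-Case Misfit of Non-Smooth Variable Projection for Exponential Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable projection fits a positive sum of exponentials by solving for the amplitudes and taking descent steps in the rates. The projected function has plateaus, spurious local minima and degenerate points where rates coincide. We ask how far from optimal the resulting fit can be, and determine the answer exactly. For equispaced samples, arbitrary data and any start with distinct rates, the limiting least-squares residual is at most the optimal residual times the secant of the angle between the slowest and the fastest admissible exponential. This factor is best possible and does not depend on the number of terms. For $m$ samples and positive decay rates in $[\beta_-,\beta_+]$ it is at most $\min\{\sqrt m,(\beta_-+\beta_+)/(2\sqrt{\beta_-\beta_+})\}$. We also find the sharp factors over all samplings of a given time window and over general convex misfits. Under Gaussian noise, every run attains the parametric error rate up to this factor and a logarithm.

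## 1. Introduction

We study the separable fitting problem
$$\min_{x\in I^n,\ y\ge0}\ f(x,y)=\ell(A(x)y),\qquad \ell(u)=\sum_{i=1}^m\ell_i(u_i),\tag{1.1}$$
where
$$A(x)=[a(x_1)\ \cdots\ a(x_n)],\qquad a(s)=(e^{-t_is})_{i=1}^m.$$
The samples $t_1<\dots<t_m$, $m\ge2$, span a window of length $T=t_m-t_1$. The rates $x_j$ lie in an interval $I=[\beta_-,\beta_+]$ of length $B>0$, and the misfits $\ell_i$ are convex. We write $\mathcal M=\{A(x)y:x\in I^n,\ y\ge0\}$ for the set of admissible fits. Three instances are of particular interest.

### 1.1. Motivating examples

**Least squares.** The choice $\ell(u)=\frac12\|u-d\|^2$ is standard for decay curves. Because of noise and modelling error, the data $d$ generally lie outside $\mathcal M$.

**Sparse fitting.** When the number of terms is unknown, one takes $n$ generously and adds a penalty $\lambda\|y\|_1$. If $t_1=0$, the penalty equals $\lambda u_1$ and can be absorbed into the misfit of the first sample.

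**Count data.** Poisson observations lead to $\ell_i(u_i)=u_i-d_i-d_i\log(u_i/d_i)$, with $\ell_i(u_i)=u_i$ when $d_i=0$.

### 1.2. Approach

Variable projection (VP), introduced by Golub and Pereyra [6], eliminates $y$ and works with
$$\bar f(x)=\min_{y\ge0}f(x,y).$$
Van Leeuwen and Aravkin [17] extended it to non-smooth terms such as the sign constraint. For (1.1) their prototype method reads as follows, with $\Pi$ the componentwise projection onto $I$.

> **Algorithm 1.** Non-smooth VP for (1.1)
>
> **Require:** rates $x^0\in I^n$, stepsize $\alpha$
>
> **for** $k=0,1,2,\dots$ **do**
>
> $\qquad y^k\in\arg\min_{y\ge0}f(x^k,y),\qquad u^k=A(x^k)y^k$
>
> $\qquad x^{k+1}=\Pi\big(x^k-\alpha\nabla_xf(x^k,y^k)\big)$

Their convergence theory needs uniform strong convexity in $y$, which is lost as two rates approach each other. In their case study they expect that starting from distinct rates is enough to avoid trouble [17, §3.2]. Even where the theory applies, it gives only stationarity. This raises our question: *if the initial rates are distinct, and nothing else is known about the start or the data, how bad can the final fit be?*

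Braess [3] proved that best approximations by positive exponential sums are unique in the maximum norm. Least-squares fits by exponentials can be non-unique and very sensitive [18]. Ruhe [13] exploited the convex cone that arises when the number of terms is left free. Baratchart, Stahl and Wielonsky [1] obtained error asymptotics in the degree for the related rational approximation of exact positive mixtures.

For VP and related descent methods, there are local rates [14] and explicit basins of attraction [10, 12, 16]. The global results in [2, 4, 20] use many more components than the signal contains. We know of no earlier bound that compares the output of Algorithm 1 with the best $n$-term fit for arbitrary data and starts.

Our answer involves the quantity
$$\Lambda_0=\frac{\|a(\beta_-)\|\,\|a(\beta_+)\|}{\langle a(\beta_-),a(\beta_+)\rangle}.\tag{1.2}$$
The argument has three parts. First, we identify a class of collisions that repel the iteration. Second, we show that every other stationary point can be compared with any competitor by changing a *single* rate, after projecting out a space of exponentials. Third, we prove that for equispaced samples this projection never increases the relevant angle.

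**Example.** A loss of order $\Lambda_0$ occurs even for noiseless data at an ordinary local minimum. Let $t_i=i-1$, $\beta_->0$, and first take $m=\infty$. With $\tanh X=e^{-s}$, the normalized columns satisfy $\langle\hat a(s),\hat a(s')\rangle=\operatorname{sech}(X-X')$. Shift $X$ so that it ranges over $[0,D]$. Then $\Lambda_0=\cosh D$, which we assume is at least $18$.

Fit one term to $d=\hat a(\beta_-)+(6/\Lambda_0)\hat a(\beta_+)$. The squared residual is $\|d\|^2-c(X)^2$, where
$$c(X)=(6/\Lambda_0)\operatorname{sech}X+\operatorname{sech}(D-X).$$
Since $c'(0)>0$ and $c(1)<c(0)$, the residual has a local minimizer in $(0,1)$. There $c<9/\Lambda_0$, so the residual exceeds $\sqrt3/2$, while the best residual is at most $6/\Lambda_0$. The ratio exceeds $\Lambda_0/7$, and this persists for large finite $m$.

### 1.3. Contributions and outline

We establish:

1. the exact worst-case least-squares ratio, $\Lambda_0$, for every equispaced sampling, every interval $I$ and every $n$;
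2. the exact worst case over all samplings of a window, which is $\cosh(BT/2)$ for the least-squares residual and $e^{BT}$ for the objective over general convex misfits;
3. the same guarantees under inexact inner solves, and a statistical error bound that holds simultaneously for all starts.

Section 2 states the results and Section 3 applies them. All proofs are collected in the appendices.

## 2. Stationary Points and Worst-Case Bounds

Unmarked norms are Euclidean. Two assumptions are in force throughout.

**A1.** Each $\ell_i:[0,\infty)\to[0,\infty]$ is convex and tends to $\infty$ at $\infty$. It is either $C^2$ on $[0,\infty)$, or $C^2$ on $(0,\infty)$ with $\ell_i(0)=\ell_i(0+)=\infty$.

**A2.** The entries of $x^0$ are distinct, and $0<\alpha\le1/(2MT^2)$ with $M$ as below.

Let $Z$ be the set of pairs $(x,y)$ with $x\in I^n$ and $y$ optimal for $x$. It is compact, because $f$ is continuous as an extended-valued function, is coercive in $y$ uniformly in $x$, and satisfies $\bar f\le\max_{s\in I}\ell(a(s))<\infty$. We can therefore choose $M>0$ with
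$$\sum_i\big(\tilde u_i^2\ell_i''(\tilde u_i)+\tilde u_i|\ell_i'(\tilde u_i)|\big)\le M$$
whenever $e^{-1/2}A(x)y\le\tilde u\le e^{1/2}A(x)y$ for some $(x,y)\in Z$.

For least squares, $\|A(x)y\|\le\|d\|$ on $Z$, so $M=8\|d\|^2$ works when $d\ne0$. The stepsize condition is then $\alpha\le(4T\|d\|)^{-2}$.

To each pair in $Z$ we attach
$$u=A(x)y,\qquad r=-\nabla\ell(u),\qquad\eta(s)=\langle r,a(s)\rangle,\qquad S=\{x_j:y_j>0\}.$$
The optimality conditions for $y$ and the update of $x$ are
$$\eta(x_j)\le0,\qquad y_j\eta(x_j)=0,\qquad x_j^+=\Pi\big(x_j+\alpha y_j\eta'(x_j)\big).\tag{2.1}$$
The pair is *stationary* if $x^+=x$.

### 2.1. Descent and collisions

We begin by confirming that distinct rates stay distinct.

**Lemma 2.1.** *The function $\bar f$ is $(MT/2)$-Lipschitz on $I^n$ in the maximum norm. For $(x,y)\in Z$,*
$$\bar f(x^+)\le\bar f(x)-\frac{\|x^+-x\|^2}{2\alpha},$$
*and $x_j^+-x_i^+\ge\frac12(x_j-x_i)$ whenever $x_i<x_j$.*

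Rates may still merge in the limit. Call a stationary pair a *repelling collision* if $|S|<n$, every $x_j$ lies in $S$ and in the interior of $I$, and $\eta''>0$ on $S$. The instability of such points under splitting is familiar from neural networks [5]. Here it affects every nearby configuration with distinct rates. Put $W(x)=\prod_{i<j}|x_i-x_j|$.

**Lemma 2.2.** *Each repelling collision has a neighbourhood in $Z$ on which $W(x^+)\ge(1+c)W(x)$ for some $c>0$.*

### 2.2. Stationary points

For a list $z=(z_1,\dots,z_N)$ in $I$, possibly empty or with repetitions, let $a[z]$ denote the divided difference of $a$. Define
$$U(z)=\big[a[z_1]\ \ a[z_1,z_2]\ \cdots\ a[z_1,\dots,z_N]\big],\qquad V(z)=\operatorname{range}U(z).$$
Thus $V(z)$ is spanned by the derivatives $a^{(i)}(s)$ with $i$ less than the multiplicity of $s$ in $z$. Its dimension is $\min(N,m)$; see Lemma C.1. Let $P_z$ and $P_z^\perp$ be the orthogonal projectors onto $V(z)$ and its complement.

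Next, we reduce the comparison with a competitor to a change of one rate.

**Lemma 2.3.** *Let $(x,y)$ be stationary but not a repelling collision, and let $v\in\mathcal M$. There are a list $z$ of at most $2n-1$ points of $I$, a point $\zeta\in I$, a finite nonnegative measure $\pi$ on $I$, and a choice of sign in $b(s)=\pm a[z,s]$, such that*
$$r\perp V(z),\qquad\langle r,b(\zeta)\rangle\le0,\qquad v-u\in V(z)+\int b\,d\pi.\tag{2.2}$$

Let $\theta$ be the largest angle between $P_z^\perp a[z,s]$ and $P_z^\perp a[z,s']$, over all $s,s'\in I$ and all lists $z$ in $I$ of length less than $m$. Set $\Lambda=1/\cos\theta$.

**Theorem 2.4 (Angles after projection).** *For every sampling, $\theta<\pi/2$ and*
$$\Lambda_0\le\Lambda\le\cosh(BT/2).$$
*For equispaced samples, $\Lambda=\Lambda_0$. In that case*
$$\Lambda_0\le\sqrt m\quad\text{if }\beta_-\ge0,\qquad\qquad\Lambda_0\le\frac{\beta_-+\beta_+}{2\sqrt{\beta_-\beta_+}}\quad\text{if }\beta_->0.$$

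### 2.3. The worst-case misfit

Together, these statements give the main result.

**Theorem 2.5 (Guarantee from every start).** *Under (A1–A2), the values $\bar f(x^k)$ produced by Algorithm 1 converge, and the following bounds hold.*

*(a) For least squares with arbitrary data $d$,*
$$\lim_{k\to\infty}\|d-u^k\|\le\Lambda\min_{v\in\mathcal M}\|d-v\|.$$

*(b) For every misfit satisfying A1,*
$$\lim_{k\to\infty}\ell(u^k)\le e^{BT}\min_{v\in\mathcal M}\ell(v).$$

No separation of the rates and no lower bound on the amplitudes is needed. The constants cannot be improved.

**Theorem 2.6 (Sharpness).** *Fix $n$ and $I$.*

*(i) For every sampling, (a) fails for some data and start if $\Lambda$ is replaced by a number below $\Lambda_0$. Hence the worst-case ratio for equispaced samples is exactly $\Lambda_0$.*

*(ii) The supremum of $\Lambda_0$ over samplings with window length $T$ is $\cosh(BT/2)$.*

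*(iii) For every $T$, the factor $e^{BT}$ in (b) is best possible over samplings and misfits satisfying A1.*

### 2.4. Inexactness and complexity

The accuracy of the inner solves can be tied to the smallest gap $\delta(x)=\min_{i\ne j}|x_i-x_j|$. For $n=1$ we set $\delta(x)=B$.

**Proposition 2.7.** *Suppose the gradient at step $k$ has an error of at most $\epsilon_k\delta(x^k)/\alpha$ in the maximum norm, where $0\le\epsilon_k\le1/8$ and $\sum_k\epsilon_k<\infty$. Then the rates stay distinct and Theorem 2.5 remains valid, with $u^k$ the exact fit at $x^k$.*

For least squares with $n\le m$, each inner problem is therefore strongly convex. The required accuracy can be certified by the stopping criterion in [17, Appendix E].

Starting close to a collision causes at most a logarithmic delay. Write $C_*=\Lambda^2$ for least squares and $C_*=e^{BT}$ in general.

**Proposition 2.8.** *For each $\epsilon>0$ there is a constant $K$, depending on the problem, $\alpha$ and $\epsilon$ but not on $x^0$, such that Algorithm 1 satisfies*
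$$\bar f(x^k)<C_*\min\bar f+\epsilon\qquad\text{for all }k\ge K\big(1+\log(B/\delta(x^0))\big).$$

The constant $K$ comes from compactness, so this is not a polynomial-time bound.

## 3. Case studies

### 3.1. Least squares and sparse fitting

The experiments in [17, §3.2] use $m=11$ and $t_i=(i-1)/2$. The table evaluates Theorem 2.4 for this design and for general equispaced designs. Each entry holds for every $n$.

| Samples | Admissible rates | Bound on the residual ratio |
|---|---|---|
| design of [17] | $[0,2]$ | $2.26$ |
| design of [17] | any $I\subset[0,\infty)$ | $3.32$ |
| any equispaced | $\beta_+=10\beta_->0$ | $1.74$ |
| any equispaced | $\beta_+=100\beta_->0$ | $5.05$ |

Those experiments put no bounds on the rates. An unconstrained run is covered by any interval $I$ that contains its iterates, provided A2 holds.

The sparsity penalty only changes one datum. If $t_1=0$ and $\tilde d=(d_1-\lambda,d_2,\dots,d_m)$, then
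$$\tfrac12\|A(x)y-d\|^2+\lambda\|y\|_1=\tfrac12\|A(x)y-\tilde d\|^2+\lambda(d_1-\lambda/2).$$
For $0\le\lambda\le2d_1$ the last term is nonnegative. The limiting penalized objective is then within a factor $\Lambda^2$ of its global minimum.

### 3.2. Gaussian noise

When $m$ is much larger than $n$, the residual consists mostly of noise, and a residual ratio says little about the error in the fitted signal. Lemma 2.3 controls that error directly.

**Corollary 3.1.** *Consider least squares with $d=v+\xi$, where $v\in\mathcal M$ and $\xi$ has independent $N(0,\sigma^2)$ entries. With probability at least $1-p$, all runs of Algorithm 1 satisfying A2 obey*
$$\limsup_{k\to\infty}\|u^k-v\|\le C\Lambda\sigma\sqrt{n\log(2+BT)+\log(1/p)},$$
*where $C$ is an absolute constant.*

### 3.3. Count data

For the Poisson misfit with $d\ne0$, optimality of $y$ gives $\sum_iu_i=\sum_id_i$, so we may take $M=4\|d\|_1$. With $\alpha\le1/(8T^2\|d\|_1)$, the limiting deviance is at most $e^{BT}$ times the smallest possible deviance. Theorem 2.6(iii) concerns the whole class A1, and we do not claim that this factor is sharp for the Poisson misfit alone.

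### 3.4. Signed amplitudes

The sign constraint is essential. Classical VP minimizes $\|P_x^\perp d\|^2$, which is smooth even where rates coincide. Its local minima admit no approximation factor, however short $I$ is.

**Proposition 3.2.** *Let $m=5$, $n=3$, and let $c$ be interior to $I$. There is a signed combination $d$ of three exponentials with rates in $I$ for which $x\mapsto\|P_x^\perp d\|^2$ has a strict local minimum of value $1$ at $(c,c,c)$. Its global minimum is $0$.*

## 4. Conclusions

For positive exponential fitting, distinct initial rates and a small stepsize give a global guarantee for non-smooth VP. With equispaced samples, the worst-case loss from stopping at the wrong stationary point is exactly the secant of one explicit angle, whatever the number of terms. The guarantee survives inexact inner solves and a sparsity penalty, and it has sharp counterparts over all samplings of a window and over convex misfits. For a particular irregular sampling, we have located the worst-case ratio only between $\Lambda_0$ and $\Lambda$. Its exact value and an explicit iteration bound remain open.

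## Appendix A. Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* Put $\tau=(t_1+t_m)/2$ and $\gamma_j=y_j\eta'(x_j)$. For $\|h\|_\infty\le1/T$ and $0\le s\le1$, define
$$u(s)=\sum_jy_je^{s\tau h_j}a(x_j+sh_j),\qquad\varphi(s)=\ell(u(s)).$$
Since $y\ge0$ and $|t_i-\tau|\le T/2$, we have componentwise
$$e^{-1/2}u\le u(s)\le e^{1/2}u,\qquad|u^{(l)}(s)|\le(T\|h\|_\infty/2)^l\,u(s),\quad l=1,2.$$
Hence
$$|\varphi'|\le MT\|h\|_\infty/2,\qquad\varphi''\le MT^2\|h\|_\infty^2/4.$$
If $x+h\in I^n$, then $\bar f(x+h)\le\varphi(1)$. This gives the Lipschitz bound for short segments, and hence on $I^n$.

By (2.1), $\varphi'(0)=-\langle\gamma,h\rangle$, so $|\gamma_j|\le MT/2$. The displacement $h=x^+-x$ therefore satisfies $\|h\|_\infty\le1/(4T)$. The projection inequality gives $\langle\gamma,h\rangle\ge\|h\|^2/\alpha$. Thus
$$\bar f(x^+)\le\bar f(x)-(1/\alpha-MT^2/8)\|h\|^2,$$
which proves the descent estimate.

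Now suppose $\gamma_j>0$, and let $\psi(s)=y_je^{\tau s}\eta(x_j+s)$. Then $\psi(0)=0$ and $\psi'(0)=\gamma_j$. For $|s|\le1/T$,
$$|\psi''(s)|\le\tfrac14T^2e^{1/2}\sum_i|r_i|u_i\le MT^2/2.$$
For $0<s\le4\alpha\gamma_j\le1/T$, it follows that
$$\psi(s)\ge s\gamma_j(1-\alpha MT^2)>0.$$
Since $\eta\le0$ at every rate, no rate lies in $(x_j,x_j+4\alpha\gamma_j]$. The case $\gamma_j<0$ is symmetric. Projection only shortens a move, so each rate travels at most a quarter of the distance to any rate it approaches. ∎

*Proof of Lemma 2.2.* Choose small disjoint closed intervals around the points of $S$, inside the interior of $I$. There are constants $\mu,\kappa>0$ such that, for all sufficiently close pairs in $Z$:

- $\eta''\ge\mu$ on these intervals;
- each $x_j$ and its unprojected update lie in the interval of the corresponding rate of the collision;
- the total amplitude in each interval is at least $\kappa$.

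We may assume that the rates are distinct, since otherwise $W(x)=0$. At least one interval contains two or more rates. In any such interval, let $x_i<x_j$ be the extreme rates and put $D=x_j-x_i$.

By (2.1) and strict convexity, $\eta<0$ strictly between $x_i$ and $x_j$. The intermediate rates thus have zero amplitude and do not move. If $y_j>0$, then $\eta(x_j)=0$ and
$$0\ge\eta(x_i)\ge-\eta'(x_j)D+\mu D^2/2,$$
so $\eta'(x_j)\ge\mu D/2$. Likewise, $\eta'(x_i)\le-\mu D/2$ if $y_i>0$.

Hence no distance within an interval decreases, and $D$ grows by a factor of at least $1+\alpha\mu\kappa/2$. Distances between rates in different intervals change by factors that tend to $1$ as the neighbourhood shrinks, because $x^+-x\to0$. ∎

## Appendix B. Proof of Lemma 2.3

Write $v=\int a\,d\nu$, where $\nu\ge0$ has at most $n$ atoms. For a list $z$, put $\omega(s)=\pm\prod_l(s-z_l)$, with the same sign as in $b$. Newton's interpolation formula gives
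$$a(s)-\omega(s)b(s)\in V(z).\tag{B.1}$$
If $z$ contains $S$ and $\omega\ge0$ on the support of $\nu$, then $u\in V(z)$, and the last condition in (2.2) holds with $\pi=\omega\nu$. It remains to choose such a list for which the first two conditions also hold.

By stationarity, $\eta$ vanishes on $S$ and $\eta'$ vanishes at the interior points of $S$. Moreover, $\eta'(\beta_-)\le0$ if $\beta_-\in S$, and $\eta'(\beta_+)\ge0$ if $\beta_+\in S$.

**Case 1: $S$ consists of $n$ interior points.** These points cut $\mathbb R$ into $n+1$ open intervals, one of which contains no atom of $\nu$. Form $z$ by listing each point of $S$ twice and deleting one copy of each finite endpoint of this empty interval.

The list still contains $S$ and has at most $2n-1$ entries. The sign can be chosen so that $\omega\ge0$ outside the empty interval. Let $\zeta$ be a deleted endpoint. Then $r\perp V(z,\zeta)$, which proves (2.2).

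**Case 2: all other $S$.** As is customary for Chebyshev systems [11], list the interior points of $S$ twice and the endpoints of $I$ belonging to $S$ once. This list has at most $2n-1$ entries, and $r\perp V(z)$. Choose the sign so that $\omega\ge0$ on $I$. By (B.1),
$$\eta=\omega\chi,\qquad\chi(s)=\langle r,b(s)\rangle.$$

Suppose $\chi>0$ throughout $I$. If $\beta_-\in S$, then $\eta'(\beta_-)>0$, and if $\beta_+\in S$, then $\eta'(\beta_+)<0$. Both contradict stationarity. So $S$ is interior, and $|S|<n$ because we are not in Case 1. Next, $\eta(x_j)\le0$ forces $\omega(x_j)=0$, so every $x_j$ belongs to $S$. Finally, $\eta''=\omega''\chi>0$ on $S$.

The pair would thus be a repelling collision. Hence $\chi(\zeta)\le0$ for some $\zeta\in I$. ∎

## Appendix C. Proof of Theorem 2.4

### C.1. Arbitrary samples

For a list of length $N\le m$, let $D_J(z)$ be the maximal minor of $U(z)$ with row set $J$.

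**Lemma C.1.** *These minors are nonzero, with a sign depending only on $N$. For lists $z,z'$ of length $N$ and any row sets $J,J'$,*
$$D_J(z')D_{J'}(z)\le e^{T\|z-z'\|_1}D_J(z)D_{J'}(z').\tag{C.1}$$

*Proof.* Write $\Delta(z)=\prod_{i<j}(z_j-z_i)$. The Harish-Chandra–Itzykson–Zuber formula [8, 9] states that
$$\det(e^{s_iz_j})_{i,j=1}^N=\frac{\Delta(s)\Delta(z)}{\prod_{j=1}^{N-1}j!}\int\exp\Big(\sum_{i,j}|Q_{ij}|^2s_iz_j\Big)\,dQ,$$
where $dQ$ is Haar probability measure on the $N\times N$ unitary group. Its use in total positivity goes back to [7].

Passing to divided differences divides the determinant by $\Delta(z)$. Consequently,
$$D_J(z)=\frac{\Delta(-t_J)}{\prod_{j=1}^{N-1}j!}\int e^{-\sum_j\tau_j(Q)z_j}\,dQ,\qquad\tau_j(Q)=\sum_i|Q_{ij}|^2(t_J)_i.$$
By continuity this also holds for repeated nodes, which proves the first assertion. Each $\tau_j(Q)$ lies in $[t_1,t_m]$. Therefore $\log(D_J(z')/D_J(z))$ lies in an interval of length $T\|z-z'\|_1$ that does not depend on $J$. ∎

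Now let $z$ have length less than $m$. By the Cauchy–Binet and Schur complement formulas,
$$\sum_JD_J(z,s)D_J(z,s')=\det\big(U(z)^{\mathsf T}U(z)\big)\,\big\langle P_z^\perp a[z,s],P_z^\perp a[z,s']\big\rangle.$$
The angle in question is therefore the angle between the vectors of minors $p=D(z,s)$ and $q=D(z,s')$.

Put $R=e^{BT}$. By (C.1), after a positive rescaling we have $q_J=\rho_Jp_J$ with $1\le\rho_J\le R$. As in the usual proof of the Kantorovich inequality, summing $(\rho_J-1)(R-\rho_J)p_J^2\ge0$ gives
$$(1+R)\langle p,q\rangle\ge R\|p\|^2+\|q\|^2\ge2\sqrt R\,\|p\|\|q\|.$$
Thus $\cos\theta\ge1/\cosh(BT/2)$. The empty list shows that $\Lambda\ge\Lambda_0$.

### C.2. Equispaced samples

The logarithm of the secant of the angle between $a(s)$ and $a(s')$ is
$$\tfrac12\psi(2s)+\tfrac12\psi(2s')-\psi(s+s'),\qquad\psi(s)=\log\sum_ie^{-t_is}.$$
Since $\psi$ is convex, this increases as the interval $[s,s']$ expands. To prove $\Lambda=\Lambda_0$, it therefore suffices to show
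$$\angle\big(P_z^\perp a[z,s],P_z^\perp a[z,s']\big)\le\angle\big(a(s),a(s')\big).\tag{C.2}$$

**Step 1: a reproducing kernel.** Let $h$ be the sample spacing, let $z$ have length $N$, and put $L=m-N\ge1$. Set
$$w=e^{-hs},\qquad w'=e^{-hs'},\qquad F(w)=\prod_l(w-e^{-hz_l}).$$
Identify $q\in\mathbb R^m$ with the polynomial $q(w)=\sum_iq_iw^{i-1}$, so that $\langle q,a(s)\rangle=e^{-t_1s}q(w)$. Then $V(z)^\perp$ consists of the polynomials $q=Fp$ with $\deg p<L$. For these,
$$\langle q,a[z,s]\rangle=\frac{e^{-t_1s}F(w)}{\prod_l(s-z_l)}\,p(w).$$
The prefactor extends continuously to all $s$, never vanishes, and has sign $(-1)^N$.

Let $\Phi_j$ and $\phi_j$ be the monic and orthonormal polynomials for the weight $|F|^2$ on the unit circle, with normalized arc length. Their coefficients are real. By Parseval's identity, the cosine of the left side of (C.2) is
$$\frac{K(w,w')}{\sqrt{K(w,w)K(w',w')}},\qquad K(w,w')=\sum_{j<L}\phi_j(w)\phi_j(w').\tag{C.3}$$

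Write $p^*(w)=w^jp(1/w)$ for a polynomial of degree $j$. The Szegő recursion and the Christoffel–Darboux formula [15, §§1.5, 2.2] state that $c_j=\Phi_{j+1}(0)$ lies in $(-1,1)$ and
$$\Phi_{j+1}=w\Phi_j+c_j\Phi_j^*,\qquad\Phi_{j+1}^*=\Phi_j^*+c_jw\Phi_j,$$
$$K(w,w')=\frac{\phi_L^*(w)\phi_L^*(w')-\phi_L(w)\phi_L(w')}{1-ww'}.$$

**Step 2: the coefficients $c_j$ are nonnegative.** The Gram matrix of $1,w,\dots,w^j$ is $G=H^{\mathsf T}H$, where $H$ represents multiplication by $F$. Let $E$ denote the diagonal matrix of alternating signs, of the appropriate size.

The roots of $F$ are positive. Hence $EHE$ is, up to sign, a product of nonnegative bidiagonal matrices. By Cauchy–Binet, all minors of $EGE$ are nonnegative. Cramer's rule then shows that $G^{-1}$ is entrywise nonnegative.

The coefficient vector of $\Phi_j$ is a positive multiple of the last column of $G^{-1}$. So $c_j\ge0$ for all $j$, and $\Phi_j,\Phi_j^*>0$ on $(0,\infty)$.

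**Step 3: comparison in hyperbolic coordinates.** The ratios $\Theta_j=\Phi_j/\Phi_j^*$ satisfy
$$\Theta_0=1,\qquad\Theta_{j+1}=\frac{w\Theta_j+c_j}{1+c_jw\Theta_j},\qquad\Theta_j(1/w)=1/\Theta_j(w).$$
For $w=\tanh X$ with $X>0$, and for $j\ge1$, write $\Theta_j(w)=\tanh Y_j(X)$. Then $Y_1=X+\operatorname{artanh}c_0$, and
$$Y_{j+1}=\frac12\log\frac{\cosh(Y_j+X)}{\cosh(Y_j-X)}+\operatorname{artanh}c_j.\tag{C.4}$$
Differentiation with respect to $X$, denoted by a dot, gives
$$\dot Y_{j+1}=\frac{1+\dot Y_j}{2}\tanh(Y_j+X)+\frac{1-\dot Y_j}{2}\tanh(Y_j-X).\tag{C.5}$$
In particular, $|\dot Y_j|\le1$ by induction. The right side of (C.4) increases with $Y_j$ and $c_j$. For $|\dot Y_j|\le1$, the right side of (C.5) increases with both $Y_j$ and $\dot Y_j$.

The increasing functions $Y_j^0(X)=\operatorname{artanh}(\tanh^jX)$ satisfy the same recursions with all $c_j=0$. We have $Y_1\ge X\ge Y_{N+1}^0$ and $\dot Y_1=1\ge\dot Y_{N+1}^0$. Induction yields $Y_j\ge Y_{N+j}^0$ and $\dot Y_j\ge\dot Y_{N+j}^0$. In particular,
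$$\dot Y_L\ge\dot Y_m^0\ge0.\tag{C.6}$$

Now insert the Christoffel–Darboux formula into (C.3). The positive factors $\phi_L^*$ cancel. If $(w,w')$ equals $(\tanh X,\tanh X')$ or $(\coth X,\coth X')$, the result is
$$\frac{\cosh(Y_L(X)-Y_L(X'))}{\cosh(X-X')}.\tag{C.7}$$
If $(w,w')=(\tanh X,\coth X')$, it is
$$\frac{\sinh(Y_L(X)-Y_L(X'))}{\sinh(X-X')}.$$
By (C.6), replacing $Y_L$ with $Y_m^0$ cannot increase either expression. After this replacement, they are the normalized values of the kernel
$$\frac{1-(ww')^m}{1-ww'}=\sum_{j<m}(ww')^j,$$
and so equal $\cos\angle(a(s),a(s'))$. The cases $w=1$, $w'=1$ and $ww'=1$ follow by continuity. This proves (C.2).

**Step 4: the explicit bounds.** If $\beta_-\ge0$, expanding $I$ to $[0,\infty)$ shows that $\Lambda_0\le\sqrt m$. If $\beta_->0$, apply (C.7) to the empty list and the endpoints of $I$. It gives $\Lambda_0\le\cosh(X-X')$, where
$$e^{2|X-X'|}=\frac{\tanh(h\beta_+/2)}{\tanh(h\beta_-/2)}\le\frac{\beta_+}{\beta_-}$$
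by concavity of $\tanh$. This is the remaining bound. ∎

## Appendix D. Proofs of Theorem 2.5 and Propositions 2.7 and 2.8

General misfits require a componentwise comparison of subspaces. We write $\circ$ for the componentwise product.

**Lemma D.1.** *Let $U,U'\in\mathbb R^{m\times N}$, $N\le m$, have nonzero maximal minors $D_J,D_J'$. Suppose the ratios $\kappa_J=D_J'/D_J$ are positive and $\max\kappa_J\le R\min\kappa_J$. For every $g\in\operatorname{range}U$ there is $\rho\in[1,R]^m$ with $\rho\circ g\in\operatorname{range}U'$.*

*Proof.* The case $m=N$ is trivial. Otherwise we need a common point of the $m$ convex sets
$$\{c\in\mathbb R^N:(U'c)_i\in[1,R]\,g_i\}.$$
By Helly's theorem it suffices that any $N+1$ of them intersect, so assume $m=N+1$. Index the minors by the omitted row. The ranges are then the hyperplanes with normals $((-1)^iD_i)_i$ and $((-1)^iD_i')_i$. The choice $\rho_i=(\max_l\kappa_l)/\kappa_i$ works. ∎

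**Lemma D.2.** *Let $(x,y)$ be stationary but not a repelling collision, and let $v\in\mathcal M$. Then $\ell(u)\le e^{BT}\ell(v)$. For least squares,*
$$\|d-u\|\le\Lambda\|d-v\|,\qquad\|u-v\|\le\Lambda\sup_{z\in I^{2n}}\|P_z(d-v)\|.\tag{D.1}$$

*Proof.* Take $z,\zeta,\pi,b$ from Lemma 2.3, and put $g=v-u$. If $z$ has length at least $m$, then $V(z)=\mathbb R^m$ and $r=0$, and all claims are immediate. Assume it is shorter.

*Least squares.* Let $q$ be the unit vector along $P_z^\perp b(\zeta)$. By (2.2), $\langle r,q\rangle\le0$ and
$$\langle q,g\rangle=\int\langle q,P_z^\perp b\rangle\,d\pi\ge\cos\theta\int\|P_z^\perp b\|\,d\pi\ge\cos\theta\,\|P_z^\perp g\|.$$
Hence the projection $\tilde g=P_{(z,\zeta)}g=P_zg+\langle q,g\rangle q$ satisfies
$$\|\tilde g\|\ge\cos\theta\,\|g\|,\qquad\langle r,\tilde g\rangle\le0.$$
It follows that $\langle r,g\rangle\le\langle r,g-\tilde g\rangle\le\sin\theta\,\|r\|\|g\|$. Since $r=d-u$,
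$$\|d-v\|^2=\|r-g\|^2\ge\cos^2\theta\,\|r\|^2.$$
Also,
$$\|\tilde g\|^2=\langle\tilde g,g\rangle\le\langle\tilde g,g-r\rangle\le\|\tilde g\|\,\|P_{(z,\zeta)}(v-d)\|.$$
Extending $(z,\zeta)$ to a list of length $2n$ gives the second bound in (D.1).

*General misfits.* Consider the compact convex set and the closed convex cone
$$\mathcal K=\{\rho\circ g:\rho\in[1,e^{BT}]^m\},\qquad\mathcal C=V(z)+[0,\infty)\,b(\zeta).$$
We claim that they intersect. If not, there is a vector $q$ with $\langle q,\cdot\rangle\le0$ on $\mathcal C$ and $\langle q,\cdot\rangle>0$ on $\mathcal K$. Since $g\in\mathcal K$,
$$q\perp V(z),\qquad\langle q,b(\zeta)\rangle\le0<\Big\langle q,\int b\,d\pi\Big\rangle.$$
Some nonzero nonnegative combination $\pi'$ of $\pi$ and the point mass at $\zeta$ then satisfies $\langle q,\int b\,d\pi'\rangle=0$.

Apply (C.1) to the lists $(z,s)$ and $(z,s')$, and integrate against $d\pi(s)\,d\pi'(s')$. This shows that the matrices $[U(z),\int b\,d\pi]$ and $[U(z),\int b\,d\pi']$ satisfy Lemma D.1 with $R=e^{BT}$. Thus $\mathcal K$ contains a vector orthogonal to $q$, a contradiction.

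Choose $\rho\circ g\in\mathcal K\cap\mathcal C$. Convexity of each $\ell_i$ and (2.2) give
$$\sum_i\rho_i\big(\ell_i(v_i)-\ell_i(u_i)\big)\ge-\langle r,\rho\circ g\rangle\ge0.$$
Since $\ell_i\ge0$ and $1\le\rho_i\le e^{BT}$, we obtain $\ell(u)\le e^{BT}\ell(v)$. ∎

*Proof of Theorem 2.5 and Proposition 2.7.* The exact method is the case $\epsilon_k=0$. In general,
$$\|x^{k+1}-(x^k)^+\|_\infty\le\epsilon_k\delta(x^k).$$
By Lemma 2.1, each pairwise distance in $x^{k+1}$ is at least $1-4\epsilon_k$ times the corresponding distance in $(x^k)^+$. In particular, the rates stay distinct. The same lemma gives
$$\bar f(x^{k+1})\le\bar f(x^k)-\frac{\|(x^k)^+-x^k\|^2}{2\alpha}+\tfrac12MTB\epsilon_k.$$
So $\bar f(x^k)$ converges, and every limit point of $(x^k,y^k)$ is stationary.

Suppose all limit points were repelling collisions. They form a compact set, so finitely many open neighbourhoods from Lemma 2.2 contain all late iterates. For some $c>0$ and all large $k$,
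$$W(x^{k+1})\ge(1+c)(1-4\epsilon_k)^{\binom n2}W(x^k).$$
This contradicts $0<W(x^k)\le B^{\binom n2}$. Lemma D.2 therefore applies to some limit point, and it bounds the limiting value. ∎

*Proof of Proposition 2.8.* Let $\mathcal E\subset Z$ be the compact set on which $\bar f\ge C_*\min\bar f+\epsilon$. By descent, the iterates in $\mathcal E$ form an initial segment.

By Lemma D.2, the stationary pairs in $\mathcal E$ are repelling collisions. Cover them by finitely many open neighbourhoods from Lemma 2.2, with a common constant $c$. On the rest of $\mathcal E$, the step length is bounded away from zero. Lemma 2.1 bounds the number of steps taken there by some $K_0$ independent of $x^0$, and each of them divides $W$ by at most $2^{\binom n2}$.

If $K_1$ counts the other steps taken from $\mathcal E$, then
$$(1+c)^{K_1}\big(2^{-K_0}\delta(x^0)\big)^{\binom n2}\le B^{\binom n2}.$$
Taking logarithms bounds $K_0+K_1$ as claimed. ∎

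## Appendix E. Proof of Theorem 2.6

(i) Let $\hat a_\pm$ be the unit vectors along $a(\beta_\pm)$, and let $\theta_0$ be the angle between them. The vector $d_0=\hat a_--\cos\theta_0\,\hat a_+$ is orthogonal to $\hat a_+$. It has norm $\sin\theta_0$ and distance $\sin\theta_0\cos\theta_0$ from the ray through $\hat a_-$.

Take $d=d_0-\epsilon\hat a_+$. Then $\langle d,a(s)\rangle<0$ near $\beta_+$. If all initial rates lie there, the optimal amplitudes vanish and the iteration does not move. As $\epsilon\downarrow0$, the residual ratio is bounded below by a quantity tending to $1/\cos\theta_0=\Lambda_0$.

(ii) Let $m_0$ samples tend to $0$ and $m_1$ samples tend to $T$, keeping both endpoints. With $\kappa=(m_1/m_0)e^{-(\beta_-+\beta_+)T}$,
$$\Lambda_0\longrightarrow\frac{\sqrt{(1+\kappa e^{BT})(1+\kappa e^{-BT})}}{1+\kappa}.$$
This tends to $\cosh(BT/2)$ as $\kappa\to1$. Theorem 2.4 gives the matching upper bound.

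(iii) Take $t=(0,T)$ and
$$\ell(u)=u_1+\sqrt{(e^{T\beta_+}u_2-1)^2+\epsilon^2}-\epsilon.$$
At $u=0$ we have $\eta<0$ near $\beta_+$. A run started there has the constant objective $\sqrt{1+\epsilon^2}-\epsilon$. The fit $v=e^{-BT}a(\beta_-)$ has objective $e^{-BT}$. Let $\epsilon\downarrow0$. ∎

## Appendix F. Proof of Corollary 3.1

Put $\Gamma=\sup_{z\in I^{2n}}\|P_z\xi\|$. By Appendix D, each run has a limit point $u$ with $\|u-v\|\le\Lambda\Gamma$. Any other limit point $u'$ has the same residual norm. Each of $u-v$ and $u'-v$ lies in a space $V(z)$ with $z\in I^{2n}$. Expanding the two squared residuals therefore gives
$$\|u'-v\|^2-2\Gamma\|u'-v\|\le\|u-v\|^2+2\Gamma\|u-v\|.$$
Hence $\|u'-v\|\le(\Lambda+2)\Gamma\le3\Lambda\Gamma$.

To bound $\Gamma$, let $N=\min(2n,m)$, and let $\mathcal S$ be the union of the unit balls of $V(z)$ over $z\in I^N$. Then $\Gamma=\sup_{g\in\mathcal S}\langle g,\xi\rangle$.

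For $0<\epsilon\le1$, round $z$ to a list $z'$ on a grid of mesh $\epsilon/(NT)$. Lemmas C.1 and D.1 apply with $R=e^\epsilon$. Scaling $\rho\circ g$ by $2/(1+R)$ shows that each $g$ in the unit ball of $V(z)$ is within $\tanh(\epsilon/2)\le\epsilon/2$ of $V(z')$.

There are at most $(e(1+BT/\epsilon))^N$ unordered grid lists. Each corresponding unit ball has an $\epsilon/2$-net of size at most $(5/\epsilon)^N$. The covering numbers of $\mathcal S$ thus satisfy
$$\mathcal N(\epsilon)\le\big(5e(1+BT/\epsilon)/\epsilon\big)^N.$$
Dudley's inequality [19, Chapter 8] gives
$$\mathbb E\Gamma\le C_1\sigma\int_0^1\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon\le C_2\sigma\sqrt{n\log(2+BT)}.$$
Since $\Gamma$ is $1$-Lipschitz in $\xi$, Gaussian concentration [19, Chapter 5] gives $\Gamma\le\mathbb E\Gamma+C_3\sigma\sqrt{\log(2/p)}$ with probability at least $1-p$. This event does not depend on the run. ∎

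## Appendix G. Proof of Proposition 3.2

Let $q_0,\dots,q_4$ be the Gram–Schmidt orthonormalization of $a(c),a'(c),\dots,a^{(4)}(c)$. The function $s\mapsto\langle q_l,a(s)\rangle$ vanishes to order exactly $l$ at $c$, with positive leading coefficient. The functions with $l=2,3,4$ are therefore linearly independent on $I$. So some combination $d$ of three exponentials with rates in $I$ satisfies
$$\langle q_2,d\rangle=1,\qquad\langle q_3,d\rangle=0,\qquad\langle q_4,d\rangle=-1.$$
Its residual at $(c,c,c)$ is $-q_4$, of norm $1$.

For $x=(c,c,c)+h$, the coefficients of $P_xd$ in the basis $U(x)$ depend continuously on $h$. The last coefficient is positive at $h=0$, because $\langle q_2,d\rangle>0$.

Write $\langle q_4,a(s)\rangle=\kappa(s-c)^4+O(|s-c|^5)$ with $\kappa>0$. The divided differences of this analytic function of orders $0$, $1$ and $2$ at $x$ are
$$O(\|h\|^4),\qquad O(\|h\|^3),\qquad\kappa\sum_{i\le j}h_ih_j+O(\|h\|^3).$$
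The quadratic form is at least $\|h\|^2/2$. Hence $\langle q_4,P_xd\rangle>0$ for small $h\ne0$, and
$$\|P_x^\perp d\|\ge|\langle q_4,d-P_xd\rangle|>1.\qquad∎$$
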